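# Stable Identification with Known Zero Blocks: Closed Form for Transitive Patterns, NP-Hard for All Others

Claude

*Autonomous unpublished manuscript*

## Abstract

An identified state space model is often required to be stable and to respect known zero blocks. We determine the zero patterns for which this can be done efficiently and with uniform accuracy. We assume measured states, Gaussian noises that are independent across subsystems, a fixed block pattern with free diagonal blocks, and $N$ independent stationary records. Error means excess one-step prediction error.

If the pattern is transitive, a closed-form estimator without tuning parameters is stable and respects the pattern. Once $N$ exceeds a constant multiple of the state dimension $n$, its error is, with high probability, at most $1+O(\sqrt{n/N})$ times that of least squares, uniformly over all stable systems. For every other pattern, unless NP = RP, no randomized polynomial-time estimator of a stable matrix with that pattern can guarantee even a polynomially large error from polynomially many samples. An inefficient estimator still attains the least squares rate. The hardness persists when further blocks are freed, until the whole transitive closure is free. For input-output models, the same divide separates VAR(1) inputs from VAR(2) inputs.

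## 1 Introduction

Two kinds of prior knowledge are common in state space identification. One is that the system is stable. The other is that some blocks of the transition matrix vanish, because one subsystem does not act directly on another. Least squares (LS) handles zero blocks easily, and with many independent records its accuracy needs no stability margin [11]. But for a lightly damped system the LS estimate can be unstable.

For models without zero blocks, stability has been enforced by data augmentation [2], regularization [3], semidefinite programming [4] and local search for a nearest stable matrix [5]. Tanaka and Katayama [6] repair the LS estimate with a Riccati equation. Jongeneel, Sutter and Kuhn [7] interpret such a repair as an information projection. Their finite sample bounds depend on the decay constants of the true system.

For models with inputs, Söderström and Stoica [8], Regalia and Stoica [9], and López-Valcarce and Dasgupta [10] show that limiting LS fits are stable when the input is a low order autoregression. Rong and Solo [1] construct a closed-form stable subspace estimator, S⁵, for a first order vector autoregressive (VAR(1)) input, and prove it consistent. They note that the joint model of state and input has a zero block which their earlier method cannot impose, and they get around it with a Sylvester equation. They leave VAR($p$) inputs for future work.

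On the complexity side, Blondel and Tsitsiklis [12] proved that output feedback stabilization with bounded gains is NP-hard. Löfberg [13] and Ahmadi, Chaudhry, Narang and Tang [14] removed the gain bounds; see also [15, 16]. These theorems do not settle the identification problem. There the data come from a stable system, and their covariance estimates a Lyapunov matrix for it. This is the information that closed-form estimators exploit.

In this paper we ask which zero blocks can be imposed, together with stability, at the accuracy of LS and uniformly over stable systems. Let the true system have pattern $G$, let the estimate be allowed a pattern $H\supseteq G$, and let $G^*$ be the transitive closure of $G$. For measured states and independent stationary Gaussian records (A1 and A2 below), we prove the following.

1. If $H\supseteq G^*$, a closed-form stable estimator matches the LS fit with pattern $G^*$, including the leading constant (Result IV).
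2. If $H\not\supseteq G^*$, no polynomial-time stable estimator has even polynomially bounded error from polynomially many samples, unless NP = RP (Result VIII). The obstacle is computational, not statistical (Result III).
3. For $x_{t+1}=Ax_t+Bu_t+w_t$, the first conclusion holds for VAR(1) inputs and the second for VAR(2) inputs (Results V and IX).

So block triangular models are easy, while a chain of three subsystems is already hard. Transitive patterns also underlie tractable decentralized control [17], but we know of no earlier such classification for identification.

Section 2 sets up the model and Section 3 reviews three known results. Section 4 develops the estimator, Section 5 analyzes it, and Section 6 proves hardness.

We use the following notation. $A'$ is the transpose, $\rho(A)$ the spectral radius, $\|A\|$ the Frobenius norm and $\|A\|_2$ the spectral norm. Stable means $\rho(A)<1$. Symmetric matrices are compared in the semidefinite order, and $[\Delta]_{W,S}=\operatorname{tr}(W\Delta S\Delta')$. A dot denotes a derivative, and w.p.1 means with probability 1.

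## 2 Structured State Space Modeling

We consider
$$x_{t+1}=Ax_t+w_t. \tag{2.1}$$
The state is split among $r$ subsystems, or nodes, of dimensions $n_i\ge1$ that sum to $n$.

A *pattern* $G$ is a set of ordered pairs of nodes that contains every $(i,i)$. We write $j\to i$ when $(i,j)\in G$. The pattern is *transitive* if $k\to j\to i$ implies $k\to i$, and $G^*$ is the smallest transitive pattern containing $G$. Let $\mathcal M(G)$ be the space of real matrices with $A_{ij}=0$ for $(i,j)\notin G$, and let $D_G$ be its dimension.

**Assumption A1.** $A\in\mathcal M(G)$ is stable. The $w_t$ are iid $\mathcal N(0,Q)$, where $Q>0$ is block diagonal.

**Assumption A2.** The data are $N$ independent records $x_0,\dots,x_T$ of the stationary process.

The stationary covariance obeys $\Pi=A\Pi A'+Q$. The error of an estimate $\tilde A$ is
$$R(\tilde A)=[\tilde A-A]_{Q^{-1},\Pi}. \tag{2.2}$$
This is the excess one-step prediction error in noise units. It is twice the discrepancy used in [7], and it is invariant under changes of coordinates within nodes.

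The LS estimate $\hat A_G$ regresses the next state of each node $i$ on the current states of the nodes $j\to i$. Let $\hat\Sigma$ be the sample second moment matrix of $(x_t,w_t)$ over the $NT$ transitions, and put $\Sigma=\operatorname{diag}(\Pi,Q)$. Let $\alpha,\beta$ be the best constants in
$$\alpha\Sigma\le\hat\Sigma\le\beta\Sigma,\qquad\text{and put }\chi=\beta/\alpha. \tag{2.3}$$

We also consider the input-output model
$$x_{t+1}=Ax_t+Bu_t+w_t. \tag{2.4}$$
Here $A$ is stable, the $w_t$ are iid $\mathcal N(0,Q)$ with $Q>0$, and $u$ is a measured zero-mean stationary Gaussian process independent of $w$. For this model we use A2, (2.2) and (2.3) with $(x_t,u_t)$ in place of $x_t$ and $[A,B]$ in place of $A$. Then $n$ is the combined dimension of state and input.

**Remarks 1.**

(i) With a VAR(1) input, (2.4) is the second node of the transitive pattern $1\to2$. This is the structure treated in [1].

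(ii) Principal submatrices and Schur complements are monotone in the semidefinite order, so they inherit the bounds (2.3). In particular this holds for LS residual covariances.

(iii) If $NT\ge2n$ in (2.1), then w.p.1 $\hat\Sigma>0$ and $\hat A_G$ has no eigenvalue on the unit circle. Indeed, the data have a density, and $\det\hat\Sigma$ and $\det(I-\hat A_G\otimes\hat A_G)$ are rational functions of them. Neither vanishes identically: cutting the periodic sequence $e_1,0,e_2,0,\dots,e_n,0,e_1,\dots$ of unit and zero vectors into records with shared endpoints gives $\hat\Sigma>0$ and $\hat A_G=0$.

## 3 Review of Pole Reflection and Two Other Tools

The first tool is minimum energy stabilization, the Riccati repair behind [6, 7].

**Theorem 1. Pole reflection.** Let $\hat F$ be real with no eigenvalue on the unit circle, and let $W>0$. Let the rows of $L$ be a real basis of the unstable left invariant subspace, so that $L\hat F=UL$. Let $Y>0$ solve $UYU'-Y=LW^{-1}L'$, and set $P=L'Y^{-1}L$, with $P=0$ if $\hat F$ is stable. Then
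$$\operatorname{Ref}(\hat F,W)=(W+P)^{-1}W\hat F$$
is stable, and
$$P=\hat F'\{W-W(W+P)^{-1}W\}\hat F. \tag{3.1}$$

*Proof.* The matrix inversion lemma gives
$$(W+P)^{-1}=W^{-1}-W^{-1}L'(UYU')^{-1}LW^{-1}.$$
So the matrix in braces is $L'(UYU')^{-1}L$, and (3.1) follows. The same formula shows that $\tilde F=\operatorname{Ref}(\hat F,W)$ agrees with $\hat F$ on the stable invariant subspace $\ker L$, and that $L\tilde F=Y(U')^{-1}Y^{-1}L$. Hence $\tilde F$ is stable. □

**Theorem 2.** [18, Theorem II.13] Let $N\ge p$ and $\tau\ge0$. With probability at least $1-2e^{-\tau^2/2}$, every singular value of an $N\times p$ standard Gaussian matrix is within $\sqrt p+\tau$ of $\sqrt N$.

**Theorem 3. Positive one-in-three satisfiability.** [19], [20, Problem LO4] Given a list of triples of indices, it is NP-complete to decide whether some vector $v$ with entries $\pm1$ satisfies $v_{i_1}+v_{i_2}+v_{i_3}=-1$ for every triple.

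We call such a $v$ a *solution*.

## 4 Closed-Form Stable Identification

### 4.1 A Lyapunov Matrix for Each Subsystem

Reflection never moves an estimate away from a matrix $F$, provided distance is weighted by a Lyapunov matrix of $F$. This is a matrix form of the classical fact that reflecting the unstable zeros of a prediction error filter does not increase its output variance.

**Result I.** Let $\tilde F=\operatorname{Ref}(\hat F,W)$. For every $F$ and every $S\ge0$ with $S\ge FSF'$,
$$[\tilde F-F]_{W,S}\le[\hat F-F]_{W,S}.$$

*Proof.* Completing the square in $y$ and using (3.1), we have for all $x,y$
$$(y-\hat Fx)'W(y-\hat Fx)+y'Py=(y-\tilde Fx)'(W+P)(y-\tilde Fx)+x'Px.$$
Put $y=Fx$ and average over $x\sim\mathcal N(0,S)$. Then
$$[\hat F-F]_{W,S}=[\tilde F-F]_{W+P,S}+\operatorname{tr}P(S-FSF').$$
Since $P\ge0$, the result follows. □

Now suppose the pattern is transitive. Merge mutually reachable nodes into *classes*. Nodes in one class have the same parents, and matrices with this pattern are block triangular over the classes.

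Fix a class. Let $\zeta_t$ be its state, and let $u_t$ stack the states of its parents outside the class, if there are any. By transitivity, every parent of a node in $u$ is again in $u$. Hence
$$\zeta_{t+1}=F\zeta_t+Bu_t+e_t,\qquad u_{t+1}=A_uu_t+e^u_t, \tag{4.1}$$
with $e$ and $e^u$ independent. Write $Q_e=\operatorname{Cov}(e_t)$.

**Result II.** In (4.1), the conditional covariance $S=\operatorname{Cov}(\zeta_t\mid u_t)$ obeys $S\ge FSF'+Q_e$.

*Proof.* The noise $e^u_t$ is independent of $(\zeta_{t+1},u_t)$, and $u_{t+1}$ is a linear function of $(u_t,e^u_t)$. Therefore
$$FSF'+Q_e=\operatorname{Cov}(\zeta_{t+1}\mid u_t)=\operatorname{Cov}(\zeta_{t+1}\mid u_t,e^u_t)\le\operatorname{Cov}(\zeta_{t+1}\mid u_{t+1})=S.\qquad\square$$

### 4.2 The Closed-Form Estimator

**Reflect and Refit Algorithm.** For each class of the transitive pattern:

(I) Regress $\zeta_{t+1}$ on $(\zeta_t,u_t)$ to get $\hat F,\hat B$ and the residual covariance $\hat Q_e$ (with divisor $NT$). Regress $\zeta_t$ on $u_t$ to get $\hat M$.

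(II) Set
$$\tilde F=\operatorname{Ref}(\hat F,\hat Q_e^{-1}),\qquad \tilde B=\hat B+(\hat F-\tilde F)\hat M. \tag{4.2}$$

Assemble these blocks into $\tilde A$.

**Remarks 2.**

(i) Beyond LS, each class needs one ordered Schur decomposition, one Lyapunov equation and a few matrix products and inverses. We analyze the algorithm in exact arithmetic.

(ii) Conditioning on $u_t$ takes the place of the Sylvester transformation in [1]. So $F$ and $A_u$ may share eigenvalues, and (4.2) uses no estimate of $A_u$.

(iii) When the LS estimate is stable, the algorithm returns it unchanged.

## 5 Finite Sample Analysis

Below, $C$ is a sufficiently large absolute constant, $q\ge n$ is a confidence parameter, and $\gamma_N=C\sqrt{q/N}$.

### 5.1 Preliminary Results for Any Pattern

**Result III.** Assume A1, A2 and $N\ge Cq$. There is an event $\mathcal E$ of probability at least $1-e^{-q}$ such that:

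(a) $\chi^3\le1+\gamma_N$ and $\alpha^{-2}\le1+\gamma_N$ on $\mathcal E$.

(b) $\mathrm E[R(\hat A_G)1_{\mathcal E}]\le(1+\gamma_N)D_G/(NT)$.

(c) Some stable estimator $A^\sharp\in\mathcal M(G)$, not necessarily efficient, has $R(A^\sharp)\le9\chi^2R(\hat A_G)$ w.p.1.

*Proof.* (a) For fixed $t$, the $N$ vectors $(x_t,w_t)$ are iid $\mathcal N(0,\Sigma)$. Let $\hat\Sigma_t$ be their sample second moment matrix. Integrating the tail in Theorem 2 shows that $\|\Sigma^{-1/2}\hat\Sigma_t\Sigma^{-1/2}-I\|_2$ has $L^q$ norm at most $C_0\sqrt{q/N}$, with $C_0$ absolute. By Minkowski's inequality the same bound holds for the average $\hat\Sigma$. By Markov's inequality, $\alpha$ and $\beta$ are within $eC_0\sqrt{q/N}$ of 1 with probability at least $1-e^{-q}$. This gives (a).

(b) Let $z_t$ be the regressor of node $i$, with covariance $\Pi_z$ and sample covariance $\hat\Pi_z$. The LS error of that node is $Z\hat\Pi_z^{-1}$, where $Z$ is the average of $w^i_tz_t'$. Its contribution to $R$ is at most $\alpha^{-2}[Z]_{Q_i^{-1},\Pi_z^{-1}}$. The terms of $Z$ are martingale differences, so the last bracket has mean $n_i\dim(z_t)/(NT)$. Now sum over $i$.

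(c) Let $\hat Q$ be the block diagonal matrix of residual covariances and $\hat\Pi$ the sample covariance of $x_t$. The squared norm $[\cdot]_{\hat Q^{-1},\hat\Pi}$ is within a factor $\chi$ of $[\cdot]_{Q^{-1},\Pi}$. In this sample norm, choose a stable $A^\sharp\in\mathcal M(G)$ whose distance to $\hat A_G$ is at most twice the infimum. If the infimum is zero, $\hat A_G$ is itself stable by Remarks 1(iii). Since $A$ is a competitor, $A^\sharp$ is at most three times as far from $A$ as $\hat A_G$ is. Converting back to $R$ gives (c). □

### 5.2 Transitive Patterns

**Result IV. Stability at LS accuracy.** Assume A1, A2 and $NT\ge2n$, and run the algorithm with pattern $G^*$. Then, w.p.1, $\tilde A$ is stable, lies in $\mathcal M(G^*)$, and satisfies
$$R(\tilde A)\le\chi^3R(\hat A_{G^*}). \tag{5.1}$$
If $N\ge Cq$, then $R(\tilde A)\le(1+\gamma_N)R(\hat A_{G^*})$ on $\mathcal E$, and
$$\mathrm E[R(\tilde A)1_{\mathcal E}]\le(1+\gamma_N)^2\frac{D_{G^*}}{NT}. \tag{5.2}$$

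*Proof.* The algorithm is defined w.p.1 by Remarks 1(iii). Its output has pattern $G^*$, and is block triangular with stable diagonal blocks. Since $R$ is a sum over classes, it suffices to prove (5.1) for one class.

Let $z_t=(\zeta_t,u_t)$, and let $\hat S$ be the residual covariance of $\zeta_t$ on $u_t$. For $\Delta=[\Delta_F,\Delta_B]$ we have
$$\Delta\hat\Pi_z\Delta'=\Delta_F\hat S\Delta_F'+(\Delta_B+\Delta_F\hat M)\hat\Pi_u(\Delta_B+\Delta_F\hat M)'.$$
By (4.2), the second term is the same for the errors of $(\tilde F,\tilde B)$ and $(\hat F,\hat B)$.

For the first term, put $W=\hat Q_e^{-1}$. By Remarks 1(ii), $\alpha S\le\hat S\le\beta S$ and $\alpha W\le Q_e^{-1}\le\beta W$. Results I and II then give
$$[\tilde F-F]_{Q_e^{-1},\hat S}\le\beta^2[\tilde F-F]_{W,S}\le\beta^2[\hat F-F]_{W,S}\le\chi^2[\hat F-F]_{Q_e^{-1},\hat S}. \tag{5.3}$$
Replacing $\hat\Pi_z$ by $\Pi_z$ costs one more factor $\chi$, which proves (5.1). The rest follows from Result III applied to $G^*$. □

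**Remark 3.** The bound (5.2) does not depend on $A$ or $Q$. For transitive $G$, its leading term $D_G/(NT)$ is the Cramér–Rao bound at $A=0$. There $\Pi$ has zero derivative in $A$, so the Fisher information is $NT$ times the quadratic form in (2.2).

### 5.3 Input-Output Models

**Result V.** In (2.4), suppose the input spectral density satisfies $\Phi_0\le\Phi\le\kappa\Phi_0$, where $\Phi_0$ is the spectral density of some stable VAR(1) with nonsingular stationary covariance. Assume A2 and $N\ge Cq$, and apply (4.2) with $\zeta_t=x_t$. The estimate of $A$ is stable w.p.1. With probability at least $1-e^{-q}$, the error $R$ is at most $\kappa(1+\gamma_N)$ times that of LS.

*Proof.* The transitions at $t=0$ already make $\hat\Sigma$ nonsingular w.p.1. Given the inputs, the states have a density, and setting $x_t=0$ for $t\ge1$ gives a zero LS estimate. So the algorithm is defined w.p.1, as in Remarks 1(iii).

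Let $S_0$ be the conditional covariance of $x_t$ given $u_t$ when the input has spectrum $\Phi_0$. The proof of Result II gives $S_0\ge AS_0A'$. The covariance of $(x_t,u_t)$ is a fixed nonnegative matrix plus a monotone linear function of the input spectrum. Hence $S_0\le S\le\kappa S_0$. By Result I with $S_0$, the middle inequality of (5.3) holds with an extra factor $\kappa$. The rest of that proof, and the proof of Result III(a), are unchanged. □

**Remark 4.** Neither $\Phi_0$ nor $\kappa$ needs to be known. A VAR(1) input has $\kappa=1$. So does a nondegenerate VAR($p$) input, if the model is enlarged to include $u_t,\dots,u_{t-p+1}$ as regressors.

## 6 Hardness for the Remaining Patterns

We encode the problem of Theorem 3 in an affine family of matrices. As in [13, 14], the constraints sit at well separated frequencies, and a quadratic inequality enforces each binary choice. Two further ingredients are needed for identification:

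- All solutions must have nearly the same stationary covariance, so that data can be simulated without knowing a solution.
- A single forbidden block must confine every accurate estimate to the family.

Below, $m$ is proportional to the number of variables and triples. We write $O^*(a)$ for a quantity of norm at most $a$ times a polynomial in $m$. The polynomial may depend on the fixed patterns and on the exponent $c$ of Result VIII, but not on the small parameter $\delta$. We take $\delta=m^{-c_1}$, with the integer $c_1$ chosen last and large enough for the finitely many smallness requirements that arise.

### 6.1 An Affine Family Whose Solutions Nearly Share a Gramian

Given an instance, list the following triples $(f_j,g_j,h_j)$, $j=1,\dots,J$, of affine functions of a real vector $v$:

- $(1\mp4,\ \pm4v_i,\ v_i)$, for each variable and both signs;
- $(1\pm(v_{i_1}+v_{i_2}+v_{i_3}+1),\ 0,\ 0)$, for each triple of indices and both signs.

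At every solution, $f_j+g_jh_j=1$ for all $j$.

Put $m=4J$ and $\omega_j=8mj$. Let $F_0$ be block diagonal with the $2J$ blocks
$$\begin{bmatrix}0&-\omega_j\\ \omega_j&0\end{bmatrix},\qquad\begin{bmatrix}-1&-\omega_j\\ \omega_j&-1\end{bmatrix},$$
and let $b=(1,0,1,0,\dots)'$. The matrix $F_0$ is normal and its eigenvalues $\lambda$ are at least 1 apart. It has an orthonormal eigenbasis in which every coordinate of $b$ is $1/\sqrt2$.

For $k\in\mathbb R^m$, write
$$p_k(s)=\det(sI-F_0-bk')=p_0(s)\Big(1+\sum_\lambda\frac{r_\lambda}{s-\lambda}\Big).$$
If $(k_1,k_2)$ is the part of $k$ in one block, the two residues $r_\lambda$ of that block are $-(k_1\mp\mathrm ik_2)/2$. Define
$$a_j(k)=\frac{p_k(\mathrm i\omega_j)}{\dot p_0(\mathrm i\omega_j)}=r_{\mathrm i\omega_j},\qquad c_j(k)=\frac{\dot p_k(\mathrm i\omega_j)}{\dot p_0(\mathrm i\omega_j)}=1+\sum_{\lambda\ne\mathrm i\omega_j}\frac{r_\lambda+r_{\mathrm i\omega_j}}{\mathrm i\omega_j-\lambda}.$$
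In the last sum, the term $\lambda=-1+\mathrm i\omega_j$ has denominator 1. The other terms total at most $\frac14\max|r_\lambda|$ in modulus. Hence
$$\max_\lambda|r_\lambda|\le\tfrac43\max_j\big(|a_j|+|c_j-1|\big). \tag{6.1}$$
So the real-linear map $k\mapsto(a_j,c_j-1)_j$ from $\mathbb R^m$ to $\mathbb C^{2J}$ is a bijection. We can therefore define a rational affine map $k(v)=k^\circ+Kv$ by
$$a_j=\delta^4f_j(v)+\mathrm i\delta^3g_j(v),\qquad c_j=1+\mathrm i\delta h_j(v).$$
The matrix $K$ has full column rank, and along the family
$$\operatorname{Re}(c_j\bar a_j)=\delta^4(f_j+g_jh_j). \tag{6.2}$$

**Result VI. Decoding.** Let $v$ be any real vector. Suppose there are complex numbers $\tilde a_j,\tilde c_j$ within $\delta^4/200$ of $a_j(k(v)),c_j(k(v))$ such that $\operatorname{Re}(\tilde c_j\overline{\tilde a_j})\ge0$ for all $j$. Then $\operatorname{sign}(v)$ is a solution.

*Proof.* By (6.2), $f_j+g_jh_j\ge-(2+|f_j|+|g_j|+|h_j|)/200$.

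The two constraints of variable $i$ give $4|v_i^2-1|\le1+(7+5|v_i|)/200$. This implies $|v_i|\le2$, and then $\big||v_i|-1\big|\le1/6$.

The two constraints of a triple give $|v_{i_1}+v_{i_2}+v_{i_3}+1|\le1.03$. After rounding to signs, this expression is an even integer of modulus at most $1.53$. So it is zero. □

The Gramian of $(F,b)$ is $\int_0^\infty e^{Ft}bb'e^{F't}dt$. Let $\Gamma_0$ be the Gramian of $(F_0-\delta^4I,b)$.

**Result VII. A common approximate Gramian.** We have $I/10\le\Gamma_0\le\delta^{-4}I$. For every solution $v$, the matrix $F=F_0+bk(v)'$ satisfies:

(a) Its eigenvalues have real part at most $-\delta^4/2$, and it has an eigenvector matrix of spectral condition number at most 2.

(b) The Gramian $\Gamma$ of $(F,b)$ obeys $\Gamma_0^{-1/2}\Gamma\Gamma_0^{-1/2}=I+O^*(\delta)$.

*Proof.* (a) At a solution, $a_j=O(\delta^3)$ and $c_j=1+O(\delta)$. So $k(v)=O^*(\delta)$ by (6.1). Since $F_0$ is normal, $F$ has one eigenvalue $\mu_\lambda=\lambda+O^*(\delta)$ near each $\lambda$.

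At $\lambda=\mathrm i\omega_j$ we have $a_j\neq0$ by (6.2), and the logarithmic derivative of $p_{k(v)}$ is
$$\frac{c_j}{a_j}=\frac1{\lambda-\mu_\lambda}+O(m).$$
Thus $\lambda-\mu_\lambda=a_j/c_j+O^*(\delta^6)$. By (6.2) and conjugation, every imaginary $\lambda$ has
$$\mu_\lambda-\lambda=O(\delta^3),\qquad \operatorname{Re}\mu_\lambda=-\delta^4\big(1+O^*(\delta^2)\big). \tag{6.3}$$

Work in the eigenbasis of $F_0$. Coordinate $\lambda$ of $\sqrt2(sI-F)^{-1}b$ is $p_0(s)/\{(s-\lambda)p_{k(v)}(s)\}$. Partial fractions give
$$\sqrt2\,(e^{Ft}b)_\lambda=\sum_\nu V_{\lambda\nu}e^{\mu_\nu t},\qquad V_{\lambda\nu}=\frac{\prod_{\tau\ne\lambda}(\mu_\nu-\tau)}{\prod_{\tau\ne\nu}(\mu_\nu-\mu_\tau)},$$
where $\nu,\tau$ range over the eigenvalues of $F_0$. Here $V_{\nu\nu}=1+O^*(\delta)$, and $V_{\lambda\nu}=V_{\nu\nu}(\mu_\nu-\nu)/(\mu_\nu-\lambda)$ for $\lambda\ne\nu$. So $V=I+O^*(\delta)$. Its columns are eigenvectors of $F$, which proves (a).

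(b) In $L^2(0,\infty)$, the function $e^{\mu t}$ has norm $|2\operatorname{Re}\mu|^{-1/2}$. We claim that $(\mu_\nu-\nu)e^{\mu_\nu t}$ has norm $O^*(\delta)$ for every $\nu$. This is immediate when $\operatorname{Re}\nu=-1$. For imaginary $\nu$, (6.3) gives $O(\delta^3\cdot\delta^{-2})$. Each $e^{\mu_\lambda t}$ has norm at least $1/2$. Hence $\sqrt2(e^{Ft}b)_\lambda$ equals $e^{\mu_\lambda t}$ up to a relative $L^2$ error $O^*(\delta)$.

The functions $e^{\mu_\lambda t}/\sqrt2$ have inner products $-1/\{2(\mu_\lambda+\bar\mu_\nu)\}$. The entries of $\Gamma_0$ are $-1/\{2(\lambda+\bar\nu-2\delta^4)\}$. The two agree up to a factor $1+O^*(\delta)$. When $\lambda=\nu$ is imaginary this is (6.3), and otherwise $|\lambda+\bar\nu-2\delta^4|\ge1$. So, with $\Xi$ the diagonal part of $\Gamma_0$,
$$\Xi^{-1/2}(\Gamma-\Gamma_0)\Xi^{-1/2}=O^*(\delta).$$

An off-diagonal entry of $\Xi^{-1/2}\Gamma_0\Xi^{-1/2}$ has modulus at most $1/(2m)$ if the two frequencies differ, and at most $2\delta^2\le 1/(2m)$ if they agree. Thus $\Xi/2\le\Gamma_0\le3\Xi/2$. Since $I/5\le\Xi\le\delta^{-4}I/4$, the remaining claims follow. □

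### 6.2 Non-Transitive Patterns

An estimator is now a randomized Turing machine. It receives the block sizes, a rational $Q$, and the data rounded to any polynomial number of binary places that it specifies. It returns a rational matrix.

**Result VIII. Hardness.** Fix patterns $G\subseteq H$ with $G^*\not\subseteq H$, and an integer $c\ge1$. There is a constant $c_*$ with the following property. Consider the systems satisfying A1 for which
$$\|A\|,\ \|Q\|,\ \|Q^{-1}\|,\ \|\Pi\|,\ (1-\rho(A))^{-1}\ \le\ n^{c_*}. \tag{6.4}$$
Suppose that, for all these systems, a polynomial-time estimator given data as in A2 with $N=T=n^c$ returns a stable $\tilde A\in\mathcal M(H)$ with $R(\tilde A)\le n^c$, with probability at least $1/2$. Then NP = RP.

Taking $H=G$ covers every non-transitive pattern.

*Proof.* **Step 1: the system.** Label the nodes $0,\dots,r-1$ so that $0\to1\to\cdots\to l$ is a path in $G$ and $(l,0)\notin H$. Then $l\ge2$. Put
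$$\epsilon=\delta^{20},\quad\theta=\delta^{60},\quad\sigma_0=\delta^{-25},\quad\sigma_1=\delta^{-5},\quad\rho_0=1-\theta^2/\sigma_0^2,\quad\rho_1=1-\theta^2/\sigma_1^2.$$
Let $P_K$ be the orthogonal projector onto the range of $K$, and let $A^\circ=I+\epsilon(F_0+bk^{\circ\prime})=I+O^*(\epsilon)$.

We define a matrix $A(v)$. Its diagonal blocks are as follows.

- Node $0$ has dimension $lm$, and $A_{00}$ maps $(y_1,\dots,y_l)$ to $\rho_0(y_2,\dots,y_l,-y_1)$, where $y_i\in\mathbb R^m$.
- Node $l$ has dimension $m$, and $A_{ll}=A^\circ+\epsilon b(Kv)'=I+\epsilon(F_0+bk(v)')$.
- Every other node $a$ has dimension $2m$, and $A_{aa}=\rho_1\Omega^a\otimes I_m$ with $\Omega=\frac15\begin{bmatrix}3&-4\\4&3\end{bmatrix}$.

Let $M_l=[I_m,0,\dots,0]$, and set
$$M_{l-1}=\begin{bmatrix}M_lA_{00}-A^\circ M_l\\ P_KM_l\end{bmatrix},\qquad M_{a-1}=M_aA_{00}-A_{aa}M_a\quad(a=l-1,\dots,2).$$
The only nonzero off-diagonal blocks are
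$$A_{10}=M_1A_{00}-A_{11}M_1,\qquad A_{a,a-1}=I\ \ (2\le a<l),\qquad A_{l,l-1}=[\,I,\ -\epsilon b(Kv)'\,].$$

Let $\mathbf b\in\mathbb R^n$ equal $b$ on node $l$ and zero elsewhere. Take $w_t=\mathbf be_t+\theta\tilde w_t$, with $e_t$ and $\tilde w_t$ independent standard Gaussian white noises. Thus $Q=\mathbf b\mathbf b'+\theta^2I$, and $m\le n\le3rm$.

Stack $M_0=I,M_1,\dots,M_l$, followed by zero blocks, into a matrix $\mathbf M$. Write $A(v)=A(0)+\epsilon\mathbf b\phi'$. Substitution, together with $(Kv)'P_K=(Kv)'$, gives
$$A(0)\mathbf M=\mathbf MA_{00},\qquad\phi'\mathbf M=0. \tag{6.5}$$

In Steps 2–5, $v$ is a solution, $F=F_0+bk(v)'$, and the true matrix is $A(v)$. Then $\phi=O^*(\delta)$. Result VII(a) gives
$$\|(I+\epsilon F)^t\|_2\le2(1-\epsilon\delta^4/4)^t. \tag{6.6}$$
So $A(v)$ is block triangular with stable diagonal blocks, and A1 holds.

**Step 2: the stationary covariance.** The number $(3+4\mathrm i)/5$ is not a root of unity, and the eigenvalues of $A_{00}/\rho_0$ are $l$th roots of $-1$. Hence the spectra of the diagonal blocks of $A(0)$ are separated by a constant depending only on $r$. These blocks are normal, except for $A^\circ$, which is $O^*(\epsilon)$ from $I$.

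Solving Sylvester equations block by block therefore gives a unit lower block triangular $\Psi$, with $\Psi^{\pm1}=O^*(1)$, such that $\Psi^{-1}A(0)\Psi$ is the block diagonal part of $A(0)$. By (6.5) and uniqueness, block column $0$ of $\Psi$ is $\mathbf M$. Block column $l$ is that of the identity, since node $l$ drives no other node. In particular $\Psi^{-1}\mathbf b=\mathbf b$.

Split $\Psi^{-1}x_t$ into its node $l$ part $\xi_t$ and the rest $\eta_t$. The process $\eta_t$ has transition matrix $\operatorname{diag}(A_{aa})_{a\ne l}$ and is driven by $\theta\Psi^{-1}\tilde w_t$ alone. Its covariance $\Pi_\eta$ does not depend on $v$. Each of these $A_{aa}$ is a multiple of an orthogonal matrix. By monotonicity of the Lyapunov equation, $\Pi_\eta$ is bounded above and below, up to factors $O^*(1)$, by the diagonal matrix equal to $\sigma_0^2$ on node $0$ and $\sigma_1^2$ elsewhere.

By (6.5), the node $0$ part of $\eta_t$ does not enter $\phi'x_t$. So $\phi'x_t-(Kv)'\xi_t$ has root mean square $O^*(\sigma_1)$, and
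$$\xi_{t+1}=(I+\epsilon F)\xi_t+be_t+o_t, \tag{6.7}$$
where $o_t$ is stationary with root mean square $O^*(\epsilon\sigma_1)$.

Write $\xi_t=\xi^e_t+\xi^o_t$ for the responses to $e$ and $o$. By (6.6), $\sqrt\epsilon\,\xi^o_t$ has root mean square $O^*(\sqrt\epsilon\,\delta^{-4}\sigma_1)=O^*(\delta)$. The part $\xi^e_t$ is independent of $\eta_t$. The matrix $\Gamma_\epsilon=\epsilon\operatorname{Cov}(\xi^e_t)$ is $O^*(\delta^{-4})$ by (6.6), and it solves
$$F\Gamma_\epsilon+\Gamma_\epsilon F'+\epsilon F\Gamma_\epsilon F'+bb'=0.$$
Therefore
$$\Gamma_\epsilon-\Gamma=\epsilon\int_0^\infty e^{Ft}F\Gamma_\epsilon F'e^{F't}dt=O^*(\epsilon\delta^{-8}).$$

Let $\Pi^\circ$ be the covariance that $x_t$ would have if $\eta_t$ and $\xi_t$ were independent, with covariances $\Pi_\eta$ and $\Gamma_0/\epsilon$. These estimates and Result VII give
$$(\Pi^\circ)^{-1/2}\,\Pi\,(\Pi^\circ)^{-1/2}=I+O^*(\delta). \tag{6.8}$$
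Every quantity in (6.4) is $O^*(\delta^{-170})$. This determines $c_*$ once $c_1$ is fixed.

**Step 3: simulating the data.** Draw each record from $x_0\sim\mathcal N(0,\Pi^\circ)$ and $x_{t+1}=A(0)x_t+w_t$. This requires no solution. The matrices involved are rational and are found by linear algebra in polynomial time.

By the chain rule, the Kullback–Leibler divergence of the true data law from the simulated law is
$$N\Big\{\operatorname{KL}\big(\mathcal N(0,\Pi)\,\|\,\mathcal N(0,\Pi^\circ)\big)+\tfrac T2\,\epsilon^2\,\mathbf b'Q^{-1}\mathbf b\ \mathrm E(\phi'x_t)^2\Big\}.$$
The first term in braces is $O^*(\delta^2)$ by (6.8). In the second, $\mathbf b'Q^{-1}\mathbf b\le1$ and $\mathrm E(\phi'x_t)^2=O^*(\delta^{-4}/\epsilon)$. Since $N,T=O^*(1)$, Pinsker's inequality bounds the total variation distance by $O^*(\delta)\le1/10$.

**Step 4: accurate estimates lie near the affine family.** Let $\tilde A\in\mathcal M(H)$ have $R(\tilde A)\le n^c=O^*(1)$. Write
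$$\tilde A-A(v)=\mathbf bd'+E,\qquad\mathbf b'E=0.$$
Then $R(\tilde A)\ge\frac12d'\Pi d+\theta^{-2}\operatorname{tr}(E\Pi E')$. By Step 2, and since $1/\epsilon\ge\sigma_1^2$, the matrix $\Pi$ dominates $\sigma_1^2I+\sigma_0^2\mathbf M\mathbf M'$ up to a factor $O^*(1)$. Hence
$$E=O^*(\theta),\qquad d=O^*(\delta^5),\qquad\mathbf M'd=O^*(\epsilon\delta^5). \tag{6.9}$$

Write $d^a$ for the node $a$ part of $d$. Since $(l,0)\notin H$, we have $d^0=0$. This is the only use of the forbidden block.

Take a unit vector $y\in\ker P_K$ and put $y_*=(y,\rho_0^{-1}y,\dots,\rho_0^{1-l}y)$. Then $M_lA_{00}^jy_*=y$ for $0\le j<l$. So
$$M_{l-1}A_{00}^jy_*=\big((I-A^\circ)y,\ 0\big)=O^*(\epsilon)\qquad(0\le j<l-1).$$
Downward induction on $a$ gives $M_aA_{00}^jy_*=O^*(\epsilon)$ for $0\le j<a<l$. Thus $d'\mathbf My_*=(d^l)'y+O^*(\epsilon\delta^5)$, and (6.9) yields
$$(I-P_K)d^l=O^*(\epsilon\delta^5). \tag{6.10}$$

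From $\tilde A$ alone we can compute
$$\tilde k=\frac{(\tilde A_{ll}-I-\epsilon F_0)'b}{\epsilon\|b\|^2},\qquad\tilde v=(K'K)^{-1}K'(\tilde k-k^\circ). \tag{6.11}$$
Since $\tilde k=k(v)+d^l/\epsilon$, (6.9) and (6.10) give
$$\tilde k-k(\tilde v)=O^*(\delta^5),\qquad\epsilon\tilde k=O^*(\delta^5). \tag{6.12}$$

**Step 5: stability reveals a solution.** Suppose also that $\tilde A$ is stable. Let $A^\flat$ be $A(0)$ with its $(l,l)$ block replaced by $I+\epsilon F_0$. Then
$$\tilde A=A^\flat+\mathbf b\tilde d'+E,\qquad\tilde d=O^*(1),\qquad\tilde d^{\,l}=\epsilon\tilde k.$$
With $z=1+\epsilon s$, define
$$\psi(s)=\frac{\det(zI-\tilde A)}{\epsilon^m\prod_{a\ne l}\det(zI-A_{aa})}=p_0(s)\frac{\det(zI-\tilde A)}{\det(zI-A^\flat)}.$$
The first expression shows that $\psi$ is analytic on each disc $|s-\mathrm i\omega_j|\le1/2$.

On the boundary of such a disc, $\|(sI-F_0)^{-1}\|_2\le2$, and so $X=(zI-A^\flat)^{-1}=O^*(1/\epsilon)$. The vector $X\mathbf b$ equals $\epsilon^{-1}(sI-F_0)^{-1}b$ on node $l$ and vanishes elsewhere. The matrix determinant lemma now gives
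$$\frac{\psi(s)}{p_0(s)}=\det(I-XE)\big\{1-\tilde d'(I-XE)^{-1}X\mathbf b\big\}=\frac{p_{\tilde k}(s)}{p_0(s)}+O^*(\theta/\epsilon^2).$$
On the same circle, $|p_0(s)/\dot p_0(\mathrm i\omega_j)|\le\frac12\cdot\frac32\,(1+\frac1{16m})^m\le1$. Since $\theta/\epsilon^2=\epsilon$, Cauchy's estimates yield
$$\frac{\psi(\mathrm i\omega_j)}{\dot p_0(\mathrm i\omega_j)}=a_j(\tilde k)+O^*(\epsilon),\qquad\frac{\dot\psi(\mathrm i\omega_j)}{\dot p_0(\mathrm i\omega_j)}=c_j(\tilde k)+O^*(\epsilon). \tag{6.13}$$

Now take $s=\mathrm i\omega_j$, so that $\operatorname{Re}z=1$. Every eigenvalue of $\tilde A$ has real part less than 1. Hence $\psi(s)\ne0$, and
$$\frac{\dot\psi(s)}{\psi(s)}+\beta_j=\epsilon\operatorname{tr}(zI-\tilde A)^{-1}$$
has positive real part, where $\beta_j=\epsilon\sum_{a\ne l}\operatorname{tr}(zI-A_{aa})^{-1}=O^*(\epsilon)$.

Set $\tilde a_j=\psi/\dot p_0$ and $\tilde c_j=(\dot\psi+\beta_j\psi)/\dot p_0$, evaluated at $\mathrm i\omega_j$. Then $\operatorname{Re}(\tilde c_j\overline{\tilde a_j})>0$. By (6.12) and (6.13), $\beta_j\tilde a_j=O^*(\delta^5)$. The functions $a_j,c_j$ have absolute Lipschitz constants in $k$. So $\tilde a_j,\tilde c_j$ are within $O^*(\delta^5)\le\delta^4/200$ of $a_j(k(\tilde v)),c_j(k(\tilde v))$. By Result VI, $\operatorname{sign}(\tilde v)$ is a solution.

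**Step 6: the reduction.** Given any instance, simulate data as in Step 3. Their law is a nondegenerate Gaussian with a rational covariance of polynomial bit length, so its rounding can be sampled in polynomial time to within total variation distance $1/10$. Run the estimator with its time limit, compute $\tilde v$ from (6.11), and accept only if $\operatorname{sign}(\tilde v)$ is a solution.

An instance without a solution is never accepted. By Steps 3–5, an instance with a solution is accepted with probability at least $\frac12-\frac2{10}$. Theorem 3 gives NP = RP. □

### 6.3 VAR(2) Inputs

**Result IX.** Result VIII also holds for estimating $(A,B)$ with stable $A$ in (2.4), when the input is a stable VAR(2) with nonsingular innovation covariance. Here (6.4) also bounds $\|B\|$, and the estimator may be given the input model.

*Proof.* Keep the parameters of Step 1. Let $y_t/\sigma_0$, $\zeta^1_t$ and $\zeta^2_t$ be independent standard Gaussian white noises in $\mathbb R^m$. Put
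$$u_t=\big(y_{t+2},\ \ y_{t+1}-A^\circ y_t+\theta\zeta^1_t,\ \ P_Ky_t+\sigma_1\zeta^2_t\big).$$
The vectors $y_{t+1}$ and $y_t$ are the first blocks of $u_{t-1}$ and $u_{t-2}$. So $u$ is a VAR(2) with a nilpotent companion matrix and nonsingular innovation covariance. It does not depend on $v$.

For a solution $v$, take
$$A=I+\epsilon F,\qquad B=[\,0,\ I,\ -\epsilon b(Kv)'\,],\qquad Q=bb'+\theta^2I.$$
Then $\xi_t=x_t-y_t$ obeys (6.7) with $o_t=\theta(\tilde w_t+\zeta^1_t)-\epsilon\sigma_1b(Kv)'\zeta^2_t$. By Step 2, its covariance equals $\Gamma_0/\epsilon$ up to a relative error $O^*(\delta)$. Also $\xi_t$ is independent of the whole sequence $y$ and of $\zeta^1_s,\zeta^2_s$ for $s\ge t$.

We simulate a record by drawing the input, drawing an independent $\xi_0\sim\mathcal N(0,\Gamma_0/\epsilon)$, and running (2.4) with $v=0$ from $x_0=y_0+\xi_0$. The divergence bound of Step 3 applies unchanged.

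Let $\Delta$ and $[\Delta_1,\Delta_2,\Delta_3]$ be the errors in $A$ and $B$ of an estimate with $R=O^*(1)$. In its prediction error, the independent vectors $\xi_t$, $y_{t+1}$ and $y_t$ have coefficients $\Delta$, $\Delta_2$ and $\Delta-\Delta_2A^\circ+\Delta_3P_K$. The remaining terms are independent of these three. The first coefficient gives $Q^{-1/2}\Delta=O^*(\sqrt\epsilon)$. The other two give $Q^{-1/2}\Delta(I-P_K)=O^*(1/\sigma_0)$.

So $\Delta=bd'+E$ with $b'E=0$, where $E=O^*(\theta)$, $d=O^*(\delta^5)$ and $(I-P_K)d=O^*(\epsilon\delta^5)$. This yields (6.12). Steps 5 and 6 now apply with $l$ as the only node. □

**Remarks 5.**

(i) Results VIII and IX concern uniform accuracy, not consistency. For a fixed stable system, LS is eventually stable. The hard systems have an inverse polynomial stability margin that is far below $1/(NT)$.

(ii) With Remark 4, Result IX shows that under a VAR(2) input, one extra input lag turns an NP-hard problem into a closed-form one.

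## 7 Conclusions

We have classified the fixed block patterns, with free diagonal blocks, for which stable identification can be both efficient and uniformly accurate. The classification is for measured states, independent subsystem noises and independent stationary Gaussian records.

For transitive patterns, pole reflection followed by a refit matches least squares however close the poles are to the unit circle. For all other patterns, the least squares rate is statistically attainable by a stable estimator, but not in polynomial time unless NP = RP. The blocks that must be freed to remove this gap are exactly those of the transitive closure. For input-output models with a single input lag, the VAR(1) assumption of [1] cannot be relaxed to VAR(2) if efficiency and uniform accuracy are both required.

The algorithm can also be run on subspace state estimates, but our error bounds do not cover latent states. Uniform bounds in that setting, and a classification of linear constraints other than zero blocks, remain open.

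## References

1. X. Rong and V. Solo. Stable state space subspace (S⁵) identification. arXiv:2408.07918, 2024.
2. N. L. C. Chui and J. M. Maciejowski. Realization of stable models with subspace methods. *Automatica*, 32, 1996.
3. T. Van Gestel, J. A. K. Suykens, P. Van Dooren and B. De Moor. Identification of stable models in subspace identification by using regularization. *IEEE Trans. Automat. Control*, 46, 2001.
4. S. L. Lacy and D. S. Bernstein. Subspace identification with guaranteed stability using constrained optimization. *IEEE Trans. Automat. Control*, 48, 2003.
5. V. Noferini and F. Poloni. Nearest Ω-stable matrix via Riemannian optimization. *Numer. Math.*, 148, 2021.
6. H. Tanaka and T. Katayama. Stochastic subspace identification guaranteeing stability and minimum phase. *Proc. IFAC World Congress*, 2005.
7. W. Jongeneel, T. Sutter and D. Kuhn. Efficient learning of a linear dynamical system with stability guarantees. *IEEE Trans. Automat. Control*, 68, 2023.
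8. T. Söderström and P. Stoica. On the stability of dynamic models obtained by least-squares identification. *IEEE Trans. Automat. Control*, 26, 1981.
9. P. A. Regalia and P. Stoica. Stability of multivariable least-squares models. *IEEE Signal Process. Lett.*, 2, 1995.
10. R. López-Valcarce and S. Dasgupta. A new proof for the stability of equation-error models. *IEEE Signal Process. Lett.*, 6, 1999.
11. S. Tu, R. Frostig and M. Soltanolkotabi. Learning from many trajectories. *J. Mach. Learn. Res.*, 25, 2024.
12. V. D. Blondel and J. N. Tsitsiklis. NP-hardness of some linear control design problems. *SIAM J. Control Optim.*, 35, 1997.
13. J. Löfberg. Static output-feedback stabilization is NP-hard. arXiv:2609.16886, 2026.
14. A. A. Ahmadi, A. Chaudhry, I. Narang and Y. Tang. Complexity of output feedback stabilization. arXiv:2609.20636, 2026.
15. G. Barkai and I. Shames. On the NP-hardness of unconstrained static output feedback stabilization. arXiv:2609.38728, 2026.
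16. Z. Liu. Computational complexity of static output feedback stabilization. arXiv:2610.00390, 2026.
17. P. Shah and P. A. Parrilo. H₂-optimal decentralized control over posets: a state-space solution for state-feedback. *IEEE Trans. Automat. Control*, 58, 2013.
18. K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I. North-Holland, 2001.
19. T. J. Schaefer. The complexity of satisfiability problems. *Proc. ACM Symp. Theory of Computing*, 1978.
20. M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
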